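# The Optimal Smoothness Constant of Every Smoothing Policy Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods with monotonic improvement guarantees rest on a quadratic lower bound on the gain of a parameter update. For the smoothing policies of Papini, Pirotta and Restelli, the best known constant in this bound grows as $H^2$, where $H=(1-\gamma)^{-1}$ is the effective horizon. We determine the best possible constant, up to absolute factors, separately for every smoothing policy class on at least three states, for all $\gamma\ge1/2$. It is an explicit functional of the first two derivatives of the policy, and its order can be $H$, $H^{3/2}$ or $H^2$, depending on the class. For tabular Softmax policies and rewards bounded by $R$, we obtain $RH\min\{|\mathcal S|,\sqrt H\}$, which is optimal within a factor of 96. For linear Gaussian policies we find the exact worst-case constant. The new constants yield larger safe steps from the same data.

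**Keywords:** Policy Gradient, Monotonic Improvement, Smoothness, Effective Horizon, Lower Bounds

## 1 Introduction

Reinforcement learning improves a controller by trial and error. When the trials take place on a real system, a bad update has a real cost. This motivates *monotonic improvement* (Kakade and Langford, 2002), the requirement that no update lower the expected return $J$. A policy gradient method can meet it if it knows how far the linear approximation of $J$ can be trusted.

Papini, Pirotta and Restelli (2022) answered this question for *smoothing* policies, which are defined by three moment bounds $\xi_1,\xi_2,\xi_3$ on the derivatives of the log-policy. Their main theorem states that, in every Markov Decision Process (MDP) with rewards bounded by $R$,

$$J(\theta')-J(\theta)\ \ge\ \langle\theta'-\theta,\nabla J(\theta)\rangle-\frac L2\|\theta'-\theta\|^2. \tag{1}$$

Their constant, and the better one later found by Yuan, Gower and Lazaric (2022), are respectively

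$$L_0=RH^2(2\gamma H\xi_1^2+\xi_2+\xi_3),\qquad L^\star=RH^2(\xi_2+\xi_3). \tag{2}$$

Both the certified step size and the certified gain are proportional to $1/L$. The learner knows its policy class but not the MDP. We therefore ask for the smallest $L$ that makes (1) true for a *given* class in *all* MDPs.

We answer this question up to absolute factors. The constants in (2) charge for every time step at which the policy has changed. However, all the visits to one state together have a bounded effect, regardless of how many there are. We combine this fact with moment bounds into one quantity, the *sensitivity*, and prove matching upper and lower bounds in terms of it. Table 1 lists the results.

| Policy class | Yuan et al. (2022) | This paper | Optimality |
|---|---|---|---|
| Any smoothing class | $RH^2(\xi_2+\xi_3)$ | $O(RH\Lambda)$, with $\Lambda\le3H\xi_3$ | absolute factor, for each class |
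| Tabular Softmax | $(2-1/\lvert\mathcal A\rvert)RH^2$ | $RH\min\{\lvert\mathcal S\rvert,\sqrt H\}$ | factor 96 |
| Linear Gaussian, scalar actions | $2RH^2M^2/\sigma^2$ | $\sqrt{8/(\pi e)}\,RH^2M^2/\sigma^2$ | attained |

*Table 1. Valid constants in (1). The quantity $\Lambda$ is defined in Section 3.1, $M$ bounds the features, and $\sigma$ is the standard deviation. The first two optimality claims assume $|\mathcal S|\ge3$ and $\gamma\ge1/2$.*

Section 2 fixes the notation. Section 3 proves the general bound (Theorem 4) and its optimality (Theorem 6). Section 4 treats common policy classes, and Section 5 derives safe step sizes. We compare with earlier work in Section 6 and discuss limitations in Section 7. The worst-case MDPs are constructed in the Appendix.

## 2 Preliminaries

### 2.1 Markov decision processes

Fix standard Borel state and action spaces $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$ and $R>0$. An MDP consists of a transition kernel, an initial distribution and a reward $r:\mathcal S\times\mathcal A\to[-R,R]$. A stationary policy $\pi$ generates a trajectory $(s_t,a_t)_{t\ge1}$.

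For a function $f$ on $\mathcal S\times\mathcal A$, write $f_t=f(s_t,a_t)$ and $\mathbb E_sf=\int f(s,a)\,\pi(da|s)$. Write $\operatorname{osc}_sf=\sup_af(s,a)-\inf_af(s,a)$.

Let $T$ be independent of the trajectory, with $\mathbb P(T=n)=(1-\gamma)\gamma^{n-1}$. Equivalently, the process is stopped after each step with probability $1-\gamma$. Then $\mathbb ET=H$, $\mathbb ET^2\le2H^2$, and

$$J(\pi)=\mathbb E\sum_{t\ge1}\gamma^{t-1}r_t=H\,\mathbb E[r_T].$$

### 2.2 Smoothing policies

**Definition 1** (Papini et al., 2022). Let $\Theta\subseteq\mathbb R^d$ be open and convex. A class $\{\pi_\theta\}_{\theta\in\Theta}$ of positive, twice differentiable policy densities is $(\xi_1,\xi_2,\xi_3)$-*smoothing* if, for all $\theta$ and $s$,

$$\mathbb E_s\|\nabla\log\pi_\theta\|\le\xi_1,\qquad\mathbb E_s\|\nabla\log\pi_\theta\|^2\le\xi_2,\qquad\mathbb E_s\|\nabla^2\log\pi_\theta\|\le\xi_3.$$

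Norms are Euclidean or spectral. As in that paper, expectations of bounded functions of finitely many steps are differentiated twice under the integral sign. We regard this property as part of the definition. It is standard for Gaussian and Softmax policies.

For a fixed class, let $L_{\rm opt}$ be the least $L$ such that (1) holds for all MDPs and all $\theta,\theta'\in\Theta$. By Taylor's theorem and the symmetry $r\mapsto-r$,

$$L_{\rm opt}=\sup_{\text{MDPs}}\ \sup_{\theta\in\Theta,\ \|v\|=1}|v^\top\nabla^2J(\theta)v|. \tag{3}$$

### 2.3 Derivatives of the performance

A *perturbation* of $\pi$ is a measurable function $f$ with $\mathbb E_sf=0$ for all $s$ and $\sup_s\mathbb E_s|f|<\infty$. For perturbations $f,f'$, define

$$D(f)=H\,\mathbb E\Big[r_T\sum_{i\le T}f_i\Big],\qquad B(f,f')=H\,\mathbb E\Big[r_T\sum_{i,j\le T,\ i\ne j}f_if'_j\Big].$$

Both converge absolutely, by successive conditioning. If $f,f'$ are bounded and $x,y$ are small, then

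$$J\big(\pi(1+xf+yf')\big)=H\,\mathbb E\Big[r_T\prod_{i\le T}(1+xf_i+yf'_i)\Big]. \tag{4}$$

This function is analytic near the origin. There its $x$-derivative is $D(f)$ and its mixed derivative is $B(f,f')$.

Conditioning on $(s_i,a_i)$ gives the policy gradient theorem (Sutton et al., 2000):

$$D(f)=\int\mathbb E_s[fQ^\pi]\,\rho(ds),\qquad\rho=\sum_{t\ge1}\gamma^{t-1}\operatorname{Law}(s_t), \tag{5}$$

where $Q^\pi$ is the action-value function.

Given $\theta$ and a direction $v$, put

$$g=v^\top\nabla\log\pi_\theta,\qquad h=v^\top\nabla^2\log\pi_\theta\,v,\qquad u=g^2+h.$$

Differentiating $\int\pi_\theta=1$ shows that $g$ and $u$ are perturbations of $\pi_\theta$. Differentiating the trajectory density gives $v^\top\nabla J=D(g)$ and

$$v^\top\nabla^2J\,v=H\,\mathbb E\Big[r_T\Big(\big(\textstyle\sum_{i\le T}g_i\big)^2+\sum_{i\le T}h_i\Big)\Big]=B(g,g)+D(u). \tag{6}$$

## 3 Optimal Smoothness

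In this section we bound the two terms on the right of (6), and then show that the resulting constant cannot be improved.

### 3.1 Sensitivity

Let $\chi(z)=\min\{z,z^2\}$ for $z\ge0$.

**Definition 2.** The *sensitivity* $\kappa(f)=\kappa_\pi(f)$ of a perturbation $f$ is the infimum of the $t>0$ for which some finitely supported $\lambda:\mathcal S\to[0,\infty)$ satisfies

$$\sum_s\lambda_s\le1,\qquad\mathbb E_s\,\chi\big((|f|/t-\lambda_s)_+\big)\le\frac1H\quad\text{for all }s. \tag{7}$$

For a smoothing class, let

$$\Lambda=\sup_{\theta\in\Theta,\ \|v\|=1}\big\{\kappa_{\pi_\theta}(g)^2+\kappa_{\pi_\theta}(u)\big\}.$$

In words, a unit budget is spent on clipping $f/t$ at selected states, and the remainder must be small at every state. The number $\Lambda$ depends only on the policy class and on $\gamma$.

The sensitivity is absolutely homogeneous and monotone in $|f|$. It also satisfies

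$$\kappa(f)\le H\sup_s\mathbb E_s|f|,\qquad\kappa(f)\le\Big(H\sup_s\mathbb E_sf^2\Big)^{1/2},\qquad\kappa(f)\le\sum_s\sup_a|f(s,a)|. \tag{8}$$

For the first two bounds, take $\lambda=0$. The third applies when $f$ vanishes outside finitely many states, with $\lambda_s=\sup_a|f(s,a)|/t$. Applied to $g$, the first bound leads to the order of $L_0$ and the second to that of $L^\star$.

Finally, $\mathbb E_sg^2=-\mathbb E_sh\le\xi_3$ for unit $v$. Hence (8) gives $\Lambda\le3H\xi_3$.

### 3.2 Policy Hessian

We start from the known fact that the performance is a linear-fractional function of the policy at a single state (see Section 6). We include a proof in the form we need.

**Lemma 1.** *Fix a state $s$. There are functions $w:\mathcal A\to[1-\gamma,1]$ and $m:\mathcal A\to\mathbb R$ with $|m|\le RHw$, depending on $\pi$ only through the other states, such that*

$$J(\pi)=\frac{\mathbb E_sm}{\mathbb E_sw}. \tag{9}$$

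*Consequently, every bounded perturbation $b$ that vanishes outside $s$ satisfies $|D(b)|\le\frac12RH\operatorname{osc}_sb$.*

*Proof.* Let $w(a)$ be the probability that the process started at $(s,a)$ is stopped before it returns to $s$. Let $m_0(a)$ be the expectation of $r_T$ times the indicator of this event. By the Markov property, the mean $e$ of $r_T$ when starting from $s$ solves

$$e=\mathbb E_sm_0+(1-\mathbb E_sw)e.$$

From the initial distribution, let $c_1$ be the probability of visiting $s$ by time $T$, and let $c_0=\mathbb E[r_T;\ s\text{ is not visited}]$. Then $J=H(c_0+c_1e)$. This is (9) with $m=H(c_0w+c_1m_0)$. The bound on $m$ follows from $|c_0|\le R(1-c_1)$ and $|m_0|\le Rw$.

Differentiating (9) gives $D(b)=\operatorname{Cov}_\nu(m/w,b)$, where $\nu(da)\propto w(a)\pi(da|s)$. The two standard deviations are at most $RH$ and $\frac12\operatorname{osc}_sb$. ∎

The quantities $w,m_0,c_0,c_1$ are expectations of bounded functions of the stopped trajectory. As in (4), they are smooth along $\pi(1+xf)$ for bounded $f$ and small $x$, with derivatives bounded uniformly in $a$.

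**Lemma 2.** *Every perturbation $f$ satisfies $|D(f)|\le4RH\kappa(f)$.*

*Proof.* By homogeneity, it suffices to show $|D(f)|\le4RH$ when $\kappa(f)<1$. Take $\lambda$ satisfying (7) with $t=1$. Let $f^c$ be $f$ clipped to $[-\lambda_s,\lambda_s]$, and let $z=f-f^c$.

Center the three functions $f^c$, $z\mathbf 1_{|z|>1}$ and $z\mathbf 1_{|z|\le1}$ at each state, and call the results $b$, $p$ and $q$. Then

$$f=b+p+q,\qquad\operatorname{osc}_sb\le2\lambda_s,\qquad\mathbb E_s|p|\le\frac2H,\qquad\mathbb E_sq^2\le\frac1H. \tag{10}$$

Lemma 1, summed over states, gives $|D(b)|\le RH$. Since $\mathbb ET=H$, we have $|D(p)|\le2RH$. The $q_i$ are martingale differences, so $\mathbb E(\sum_{i\le T}q_i)^2\le1$ and $|D(q)|\le RH$. ∎

The next lemma is the main step. By Lemma 1, a directional derivative of $J$ is a rational function of degree two in the policy at any one state. Its slope is thus controlled by its values, which Lemma 2 bounds.

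**Lemma 3.** *Every perturbation $f$ satisfies $|B(f,f)|\le254RH\kappa(f)^2$.*

*Proof.* **One state against all states.** Let $b,f$ be bounded perturbations, with $b$ vanishing outside one state $s$. We claim that

$$|B(b,f)|\le28RH\,\|b\|_\infty\,\kappa(f). \tag{11}$$

Assume $\|b\|_\infty=1$. For $|y|\le1/2$, let $\omega=1+yb\ge1/2$ and

$$F(y)=\partial_xJ\big(\pi(1+yb+xf)\big)\big|_{x=0}=D_{\pi\omega}(f/\omega),$$

where the subscript indicates the base policy. For $c\in[0,1]$ we have $(cz-\lambda)_+\le c(z-\lambda)_+$ and $\chi(cz)\le c\chi(z)$. Taking $c=1/(2\omega)$ gives

$$\omega\,\chi\Big(\Big(\frac{|f|}{2t\omega}-\lambda_{s'}\Big)_+\Big)\le\frac12\,\chi\Big(\Big(\frac{|f|}t-\lambda_{s'}\Big)_+\Big)$$

at every state $s'$. Hence $\kappa_{\pi\omega}(f/\omega)\le2\kappa_\pi(f)$. By Lemma 2,

$$|F(\pm\tfrac12)|\le8RH\kappa(f),\qquad|F(0)|\le4RH\kappa(f).$$

For the policy $\pi(1+yb+xf)$, the numerator and denominator of (9) are affine in $y$. At $x=0$ the denominator is proportional to $1+\beta y$, where $\beta=\mathbb E_s[wb]/\mathbb E_sw\in[-1,1]$. By the quotient rule, $X(y)=(1+\beta y)^2F(y)$ is a polynomial of degree at most two. Therefore $X'(0)=X(\frac12)-X(-\frac12)$, and

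$$B(b,f)=F'(0)=(1+\tfrac\beta2)^2F(\tfrac12)-(1-\tfrac\beta2)^2F(-\tfrac12)-2\beta F(0).$$

The two squares sum to at most $5/2$, which proves (11).

**Bounded perturbations.** Let $f$ be bounded with $\kappa(f)<1$. Use the decomposition (10) and put $e=p+q$. Then

$$B(f,f)=B(e,e)+2B(b,f)-B(b,b).$$

Since $b$ is centered, $\sum_s\sup_a|b(s,a)|\le2$, and so $\kappa(b)\le2$ by (8). Summing (11) over states bounds each of the last two terms by $112RH$ in absolute value.

For the first term, let $\alpha=2/H$ and $\varsigma=H^{-1/2}$. With all sums over $i<j\le n$,

$$\mathbb E\Big|\sum p_ip_j\Big|\le n^2\alpha^2,\qquad\mathbb E\Big|\sum q_ip_j\Big|\le n^{3/2}\alpha\varsigma,$$

$$\mathbb E\Big|\sum p_iq_j\Big|\le n^{3/2}\alpha\varsigma,\qquad\mathbb E\Big|\sum q_iq_j\Big|\le n\varsigma^2.$$

The first bound is from successive conditioning. For the second, fix $j$, condition on the history up to $s_j$, and use $\mathbb E|\sum_{i<j}q_i|\le\sqrt n\,\varsigma$. For the third, fix $i$, condition on the history up to $a_i$, and bound $\sum_{j>i}q_j$ in the same way. The fourth sum is a martingale with second moment at most $\sum_j(j-1)\varsigma^4$.

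Adding these bounds and using Minkowski's inequality,

$$|B(e,e)|\le2RH\,\mathbb E(T\alpha+\sqrt T\varsigma)^2\le2RH(2\sqrt2+1)^2\le30RH.$$

The total is $254RH$, and homogeneity gives the lemma for bounded $f$.

**General perturbations.** Let $f_+,f_-$ be the positive and negative parts of $f$. At each state, take $\min\{f_+,n\}$ and $\min\{f_-,n\}$, and scale down the one with the larger mean until the means agree. Their difference $f^{(n)}$ is a bounded perturbation with $|f^{(n)}|\le|f|$, so $\kappa(f^{(n)})\le\kappa(f)$. Moreover, $f^{(n)}\to f$ almost surely at each state. By dominated convergence, $B(f^{(n)},f^{(n)})\to B(f,f)$. ∎

### 3.3 Performance improvement

**Theorem 4.** *For every $(\xi_1,\xi_2,\xi_3)$-smoothing class, every MDP and all $\theta,\theta'\in\Theta$,*

$$J(\theta')-J(\theta)\ge\langle\theta'-\theta,\nabla J(\theta)\rangle-\frac L2\|\theta'-\theta\|^2,$$

*where*

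$$L=RH\min\big\{254\Lambda,\ H(\min\{\xi_2,\xi_3\}+\xi_3)\big\}\le L^\star.$$

*Proof.* By (6) and Lemmas 2 and 3,

$$|v^\top\nabla^2J\,v|\le RH\big(254\kappa(g)^2+4\kappa(u)\big).$$

Also, by orthogonality of the $g_i$, the middle expression in (6) has absolute value at most $RH^2(\sup_s\mathbb E_sg^2+\xi_3)$ for unit $v$. Here $\mathbb E_sg^2\le\min\{\xi_2,\xi_3\}$. Now apply (3). ∎

The second entry of the minimum is the argument of Yuan et al. (2022) applied in a fixed direction. It is there to ensure that $L\le L^\star$ in every case. The first entry has the optimal order, as we show next.

### 3.4 Optimality for every class

The following lemma, proved in the Appendix, is a converse to Lemma 2.

**Lemma 5.** *Let $|\mathcal S|\ge3$, $\gamma\ge1/2$ and $c_0=10^{-5}$. Let $f$ be a perturbation of any policy $\pi$, with $\kappa(f)>1$. There are MDPs $\mathcal M_0,\mathcal M_1$ on $\mathcal S,\mathcal A$, with performances $J_0,J_1$, such that:*

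1. *$D(f)\ge c_0RH$ in $\mathcal M_0$;*
2. *for every policy, $\bar J=J_0/(RH)$ satisfies $0\le\gamma\bar J\le1/2$ and $J_1=RH\bar J/(1-\gamma\bar J)$.*

**Theorem 6.** *There is an absolute constant $c>0$ such that, if $|\mathcal S|\ge3$ and $\gamma\ge1/2$, every smoothing class satisfies*

$$c\,RH\Lambda\le L_{\rm opt}\le254\,RH\Lambda.$$

*Proof.* The upper bound is Theorem 4. For the lower bound, fix $\theta$ and a unit vector $v$, and let primes denote derivatives along $v$.

For $0<t<\kappa(g)$, apply Lemma 5 to $g/t$. Part 1 gives $\bar J'\ge c_0t$. Differentiating part 2 twice,

$$(1-\gamma\bar J)^2J_1''-J_0''=\frac{2\gamma RH(\bar J')^2}{1-\gamma\bar J}\ge RHc_0^2t^2.$$

By (3), the left side is at most $2L_{\rm opt}$. Hence

$$RH\kappa(g)^2\le2c_0^{-2}L_{\rm opt}. \tag{12}$$

Next, for $0<t<\kappa(u)$, apply Lemma 5 to $u/t$. In the resulting $\mathcal M_0$,

$$c_0RHt\le D(u)=J_0''-B(g,g)\le L_{\rm opt}+254RH\kappa(g)^2,$$

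where the equality is (6) and the last inequality is from Lemma 3. Together with (12), this gives

$$RH\kappa(u)\le c_0^{-1}(1+508c_0^{-2})L_{\rm opt}. \tag{13}$$

Both (12) and (13) are trivial when the sensitivity involved is zero. Add them and take the supremum over $\theta$ and $v$. ∎

## 4 Common Policy Classes

### 4.1 Three horizon regimes

**Corollary 7.** *Consider a smoothing class.*

1. *Suppose $\mathcal S$ is finite, and $\|\nabla\log\pi_\theta\|^2\le\xi$ and $\|\nabla^2\log\pi_\theta\|\le\xi$ everywhere. Then $L_{\rm opt}\le762R\xi|\mathcal S|^2H$.*
2. *Suppose $\mathcal S$ is finite and each state has its own block of parameters. If $\mathbb E_s\|\nabla\log\pi_\theta\|^4\le\xi^2$ and $\mathbb E_s\|\nabla^2\log\pi_\theta\|^2\le\xi^2$ for all $\theta,s$, then $L_{\rm opt}\le762R\xi H^{3/2}$.*
3. *Suppose $\gamma\ge1/2$ and, for some $\theta$ and unit $v$, infinitely many states have $\mathbb E_s|g|\ge\varepsilon$. Then $L_{\rm opt}\ge cR\varepsilon^2H^2/4$.*

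*Proof.* In the first case, the third bound in (8) gives $\Lambda\le3\xi|\mathcal S|^2$.

In the second case, use $\chi((z-\lambda)_+)\le z^4/\lambda^2$ with $\lambda_s=(H\,\mathbb E_sg^4)^{1/2}/t^2$. States with $\mathbb E_sg^4=0$ satisfy (7) trivially. Writing $v_s$ for the blocks of $v$, we get

$$\kappa(g)^2\le\sqrt H\sum_s(\mathbb E_sg^4)^{1/2}\le\sqrt H\sum_s\xi\|v_s\|^2=\xi\sqrt H.$$

The second bound in (8) gives $\kappa(u)\le2\xi\sqrt H$, so $\Lambda\le3\xi\sqrt H$.

In the third case, any $\lambda$ in (7) vanishes at one of the given states. There, splitting $|g|/t$ at the level $1$ gives $\varepsilon/t\le H^{-1}+H^{-1/2}\le2H^{-1/2}$. Hence $\Lambda\ge\varepsilon^2H/4$. The claims follow from Theorems 4 and 6. ∎

### 4.2 Softmax policies

Let $\mathcal S,\mathcal A$ be finite, and let $\pi_\theta(a|s)\propto e^{\theta(s,a)}$ with $\Theta=\mathbb R^{\mathcal S\times\mathcal A}$. For this class the method gives small explicit constants.

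**Theorem 8.** *Let $k=\min\{|\mathcal S|,\sqrt H\}$. For tabular Softmax policies and every $\gamma\in(0,1)$,*

$$L_{\rm opt}\le RHk\le\frac R{(1-\gamma)^{3/2}}.$$

*If $|\mathcal S|\ge3$, $|\mathcal A|\ge2$ and $\gamma\ge1/2$, then also $L_{\rm opt}\ge RHk/96$.*

*Proof.* **Upper bound.** The score in direction $v$ is $g=v-\mathbb E_sv$, and $\mathbb E_sg^2\le(\operatorname{osc}_sv)^2/4$. Orthogonality of the scores and Lemma 1 give, for all $\theta$,

$$|\partial_vJ|\le\frac{RH}2\min\Big\{\sqrt H\max_s\operatorname{osc}_sv,\ \sum_s\operatorname{osc}_sv\Big\}\le\frac{RHk}2\max_s\operatorname{osc}_sv=:C(v).$$

We claim that, if $v'$ vanishes outside a state $s$, then

$$|\partial_{v'}\partial_vJ|\le C(v)\operatorname{osc}_sv'. \tag{14}$$

Fix the parameters outside $s$, and let $\nu(a)\propto w(a)e^{\theta(s,a)}$. By (9), $J=\mathbb E_\nu[m/w]$. Therefore

$$\partial_vJ=\mathbb E_\nu[\partial_v(m/w)]+\operatorname{Cov}_\nu\big(m/w,\ v(s,\cdot)+\partial_v\log w\big).$$

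The right side is a polynomial $\Psi(\nu)$ of degree at most two, whose coefficients do not depend on $\theta(s,\cdot)$. As $\theta(s,\cdot)$ varies, $\nu$ covers the interior of the simplex. Hence $|\Psi|\le C(v)$ on the whole simplex.

Adding a constant to the parameters of a state does not change the policy. So we may assume that $v'(s,\cdot)$ has minimum $0$ and maximum $1$. Put $x=\mathbb E_\nu v'$, $\nu_1=\nu v'/x$ and $\nu_0=\nu(1-v')/(1-x)$. Then

$$\nu=x\nu_1+(1-x)\nu_0,\qquad\partial_{v'}\nu=\nu(v'-x)=x(1-x)(\nu_1-\nu_0).$$

Thus $\partial_{v'}\partial_vJ=x(1-x)X'(x)$, where $X(y)=\Psi(y\nu_1+(1-y)\nu_0)$.

Bernstein's inequality states that a polynomial $X$ of degree at most $n$ satisfies $\sqrt{x(1-x)}\,|X'(x)|\le n\max_{[0,1]}|X|$ on $[0,1]$ (see Borwein and Erdélyi, 1995). With $n=2$ and $\sqrt{x(1-x)}\le1/2$, this proves (14).

Now, up to a constant at each state, write $v=\sum_s\delta_sv_s$. Here $\delta_s=\operatorname{osc}_sv$, and $v_s$ is supported on $s$ with oscillation at most one. Apply (14) to the directions $v_s$ and $\sum_{s'}\pm v_{s'}$, with suitable signs. This shows that the symmetric matrix $(\partial_{v_s}\partial_{v_{s'}}J)_{s,s'}$ has absolute row sums at most $RHk/2$. Its spectral norm obeys the same bound, so

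$$|v^\top\nabla^2J\,v|\le\frac{RHk}2\sum_s\delta_s^2\le RHk\|v\|^2.$$

**Lower bound.** Let $n=\max\{1,\lfloor(k-1)/2\rfloor\}$, and label $2n+1$ of the states $-n,\dots,n$. The process starts at $0$, and two actions move it one step right or left. The states $\pm n$ are absorbing with rewards $\pm R$, and all other rewards are zero.

Give the two actions the parameters $x$ and $-x$ at each of the $2n-1$ interior states. This is a line whose direction has squared norm at most $4n$. Send the parameters of any further actions to $-\infty$. Inequality (1) survives this limit, since $J$ is smooth in the action probabilities on the closed simplex.

At $x=0$ the walk is symmetric, $J(0)=0$, and the number $\tau$ of moves until absorption has mean $n^2$. The scores sum to the final position. By Jensen's inequality,

$$J'(0)=RHn\,\mathbb E\gamma^\tau\ge RHn\gamma^{n^2}.$$

By (1), $RH\ge J(x)\ge xJ'(0)-2nL_{\rm opt}x^2$ for all $x$. Optimizing over $x$ gives

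$$L_{\rm opt}\ge\tfrac18RHn\gamma^{2n^2}.$$

If $k\ge3$, then $n\ge k/5$ and $\gamma^{2n^2}\ge\gamma^{H/2}\ge1/2$. If $k<3$, then $n=1\ge k/3$ and $\gamma^2\ge1/4$. In both cases $L_{\rm opt}\ge RHk/96$. ∎

By the chain rule, the Softmax class with logits $\Phi\theta$, for any feature matrix $\Phi$, satisfies $L_{\rm opt}\le RHk\|\Phi\|^2$.

### 4.3 Gaussian policies

On continuous state spaces, the third part of Corollary 7 typically forces the order $H^2$. For Gaussian policies we can then identify the exact constant.

**Proposition 9.** *Let $\pi_\theta(\cdot|s)=\mathcal N(\phi(s)^\top\theta,\sigma^2I)$, where $\phi(s)\in\mathbb R^{d\times d_{\mathcal A}}$ and $\|\phi(s)\|\le M$. In every action dimension $d_{\mathcal A}$,*

$$L_{\rm opt}\le\sqrt{\frac8{\pi e}}\ \frac{RH^2M^2}{\sigma^2}.$$

*For every $\gamma$, equality holds when $\mathcal S=\mathbb R^2$, $d=d_{\mathcal A}=1$ and $\phi\equiv M$.*

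*Proof.* Fix a unit vector $v$. Given the history up to $s_i$, we have $g_i\sim\mathcal N(0,\varsigma_i^2)$ and $h_i=-\varsigma_i^2$, where $\varsigma_i=\|\phi(s_i)^\top v\|/\sigma\le\varsigma:=M/\sigma$.

Take standard normals $\epsilon_i$, independent of each other and of everything else. Set $\tilde g_i=g_i+(\varsigma^2-\varsigma_i^2)^{1/2}\epsilon_i$. The $\tilde g_i$ are i.i.d. $\mathcal N(0,\varsigma^2)$, and

$$\Big(\sum_{i\le n}g_i\Big)^2+\sum_{i\le n}h_i=\mathbb E\Big[\Big(\sum_{i\le n}\tilde g_i\Big)^2-n\varsigma^2\ \Big|\ \text{trajectory}\Big].$$

By Jensen's inequality, the left side has mean absolute value at most $n\varsigma^2\,\mathbb E|\epsilon_1^2-1|=n\varsigma^2\sqrt{8/(\pi e)}$. The upper bound now follows from (6).

For equality, let the state $(t,x)$ record the number and the sum of the past actions. Take $\theta=0$ and $r((t,x),a)=R\operatorname{sign}((x+a)^2-(t+1)\sigma^2)$. Then $\tilde g_i=g_i$, and $r_T$ has the sign of the factor it multiplies in (6). ∎

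## 5 Safe Meta-Parameters

The new constants can be used directly in the Safe Policy Gradient (SPG) algorithm of Papini et al. (2022). As they do, assume that the estimate $\widehat\nabla_i$ from $i$ trajectories satisfies

$$\mathbb P\big(\|\widehat\nabla_i-\nabla J(\theta)\|>\epsilon(\delta)/\sqrt i\big)\le\delta$$

for all $i$ and $\delta$, where $\epsilon$ is a known function. With $\delta_i=\delta/(i(i+1))$, SPG stops sampling at the first index $N$ for which $\|\widehat\nabla_N\|\ge2\epsilon(\delta_N)/\sqrt N$.

**Corollary 10.** *Let $L>0$ be any of the upper bounds on $L_{\rm opt}$ above, and let $\theta'=\theta+\widehat\nabla_N/(2L)$. With probability at least $1-\delta$, if sampling stops and $\theta'\in\Theta$, then*

$$J(\theta')-J(\theta)\ge\frac{\|\widehat\nabla_N\|^2}{8L}.$$

*Proof.* Since $\sum_i\delta_i=\delta$, all the error bounds hold together with probability at least $1-\delta$. On this event, the stopping rule gives $\langle\widehat\nabla_N,\nabla J(\theta)\rangle\ge\frac12\|\widehat\nabla_N\|^2$. Substitute this into (1). ∎

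The stopping rule does not involve $L$. The same batch therefore certifies a step and a gain that are $L^\star/L$ times larger than before. For tabular Softmax policies this factor is at least $\max\{\sqrt H,H/|\mathcal S|\}$. For Gaussian policies it exceeds two.

## 6 Related Works

Improvement bounds with a linear gain and a quadratic penalty go back to Kakade and Langford (2002). They were developed for Gaussian policy gradients by Pirotta, Restelli and Bascetta (2013), and for trust-region methods by Schulman et al. (2015). The setting of this paper, inequality (1) and the algorithm of Section 5 are due to Papini et al. (2022).

The closest result is that of Yuan et al. (2022), who removed one factor of $H$ by using the orthogonality of the scores. We use their argument for the square-integrable part of a perturbation. The order $H^2$ remains the one used in recent analyses, such as that of Cesani, Papini and Restelli (2026). For tabular Softmax policies, Agarwal et al. (2021) and Mei et al. (2020) use $8H^3$ for rewards in $[0,1]$, and Yuan et al. obtain $(2-1/|\mathcal A|)RH^2$. The constant of Theorem 8 is smaller for every $\gamma$, $\mathcal S$ and $\mathcal A$. We know of no earlier bound of order $H^{3/2}$, and of no earlier lower bound that matches for each policy class.

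Lemma 1 is a form of the line theorem of Dadashi et al. (2019). The rational dependence of the return on the policy is studied by Müller and Montúfar (2022). Perturbation bounds that depend on the number of states, and not on a time scale, appear in O'Cinneide (1993) and Solan (2003). Zhou, Zhang, Fazel and Du (2026) use a related horizon-free bound on the total deviation of the value along a trajectory.

Definition 2 is modeled on the $K$-functionals of interpolation theory, as used for Rademacher sums by Montgomery-Smith (1990). The Appendix describes a martingale through its potential function, as in Chacon and Walsh (1976). For a single Gaussian step, tight second-order bounds are known from randomized smoothing (Levine et al., 2020). Proposition 9 handles many steps with adaptively varying features.

Finally, Liu, Li and Wei (2024) show that tabular Softmax policy gradient with *exact* gradients improves monotonically for every constant step size. Their argument uses the form of the exact gradient, whereas (1) covers arbitrary updates, including estimated ones. Accordingly, our lower bounds concern the constant in (1), and not the largest safe step of a particular algorithm.

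## 7 Conclusion

For every smoothing class on at least three states and every $\gamma\ge1/2$, the best constant in the performance improvement bound is $RH\Lambda$ up to absolute factors. This lowers the horizon dependence for tabular Softmax policies and for other finite-state classes. It also shows that $H^2$ is unavoidable when one parameter direction changes the policy appreciably at infinitely many states.

The absolute constants in Theorem 6 are very far apart, and we have not tried to optimize them. For numerical use, Theorem 8 and Proposition 9 are preferable. Computing $\Lambda$ for deep policies may also be difficult. A natural next question is how much smaller the constant can be when data restrict the set of plausible MDPs.

## Appendix: Proof of Lemma 5

We place finitely many states on $[0,1]$ and build a martingale on them. Its jumps are correlated with $f$, and its occupancy measure is known exactly.

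**Step 1: selecting states.** Let $\lambda_s$ be the least $\lambda\ge0$ with $\mathbb E_s\chi((|f|-\lambda)_+)\le1/H$. By dominated convergence it exists, and equality holds on $\mathcal S_+=\{s:\lambda_s>0\}$. Since $\kappa(f)>1$, either $\mathcal S_+$ is infinite or $\sum_s\lambda_s>1$.

For $s\in\mathcal S_+$, let $z=(|f|-\lambda_s)_+$ and $Z_s=\operatorname{sign}(f)\min\{z,1\}$, as functions of the action. Then

$$Z_s^2\le\chi(z),\qquad Z_sf=\chi(z)+\lambda_s|Z_s|.$$

In particular, $0<\mathbb E_s|Z_s|\le H^{-1/2}$. Define

$$G_s=\min\{H,1/\mathbb E_s|Z_s|\}\in[\sqrt H,H],\qquad W_s=G_s\,\mathbb E_s[Z_sf].$$

Considering the two possible values of $G_s$ gives

$$W_s=G_s/H+\lambda_sG_s\mathbb E_s|Z_s|\ \ge\ \max\big\{G_s/H,\ \min\{1,\lambda_s\}\big\}.$$

Pick states from $\mathcal S_+$ one at a time, until their $G_s$ sum to at least $H$ or none is left. In both cases the resulting finite set $\mathcal F$ satisfies

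$$\sum_{\mathcal F}G_s\le2H,\qquad|\mathcal F|\le2\sqrt H,\qquad\sum_{\mathcal F}W_s\ge1.$$

If fewer than two states lie outside $\mathcal F$, remove the states of smallest $W_s$ until two do. Since $|\mathcal S|\ge3$, we still have $\sum_{\mathcal F}W_s\ge1/3$.

**Step 2: assigning positions.** Let $Y_s=(Z_s-\mathbb E_sZ_s)/8$. It is centered, and

$$|Y_s|\le\tfrac14,\qquad G_s\mathbb E_s|Y_s|\le\tfrac14,\qquad\mathbb E_sY_s^2\le\tfrac1{64H},\qquad G_s\mathbb E_s[Y_sf]=\tfrac18W_s.$$

Define $\psi_s(x)=\frac12G_s(\mathbb E_s|x-Y_s|-|x|)$. Jensen's inequality and the triangle inequality give $0\le\psi_s\le1/8$. The identity $\int_{\mathbb R}(|x-y|-|x|+y\operatorname{sign}x)\,dx=y^2$ gives

$$\int_{\mathbb R}\psi_s=\tfrac12G_s\mathbb E_sY_s^2\le\frac{G_s}{128H}.$$

Draw independent positions $y_s$, $s\in\mathcal F$, uniformly from $[1/4,3/4]$, and let $\eta=1/(32\sqrt H)$. Call $s$ *good* if

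$$\sum_{s'\ne s}\psi_{s'}(y_s-y_{s'})\le\tfrac18\qquad\text{and}\qquad|y_s-y_{s'}|\ge\eta\ \text{ for all }s'\ne s.$$

The sum has mean at most $2\cdot2H/(128H)=1/32$, so the first condition fails with probability at most $1/4$. The second fails with probability at most $4\eta|\mathcal F|\le1/4$. Hence, for some choice of positions, the good states have total weight $\sum W_s\ge1/6$.

Fix such a choice, and label the good states $1,\dots,n$ by increasing position. Label two states outside $\mathcal F$ as $0$ and $n+1$, with $y_0=0$ and $y_{n+1}=1$. Consecutive positions differ by at least $\eta$, and

$$U_j:=\sum_{i=1}^n\psi_i(y_j-y_i)\le\tfrac14\qquad(1\le j\le n).$$

**Step 3: the martingale.** We define two kinds of moves from a state $i\in\{1,\dots,n\}$ under an action $a$.

- An *active* move goes to one of the two consecutive labeled states whose positions enclose $y_i+Y_i(a)\in[0,1]$. The probabilities are chosen so that the new position has mean $y_i+Y_i(a)$.
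- A *passive* move ignores the action and goes to $i-1$ or $i+1$, with mean position $y_i$.

For $1\le j\le n$, let

$$\Gamma_j(x)=\min\{x,y_j\}\,(1-\max\{x,y_j\})=\tfrac12\big(x+y_j-2xy_j-|x-y_j|\big).$$

This function vanishes at $0$ and $1$ and is affine between consecutive positions. Under $\pi$, an active move from $i$ therefore lowers the mean of $\Gamma_j$ by $\psi_i(y_j-y_i)/G_i$. A passive move from $i$ lowers it by $\ell_j\mathbf 1_{i=j}$, where

$$\ell_j=\Big(\frac1{y_j-y_{j-1}}+\frac1{y_{j+1}-y_j}\Big)^{-1}\ge\frac\eta2.$$

Since $\Gamma_j(y_1)\in[1/16,1/4]$, we may set

$$K_j=\frac{\Gamma_j(y_1)-U_j/4}{\ell_j}\in[0,16\sqrt H],\qquad N_j=\frac{G_j}4+K_j.$$

Then $\sum_jN_j\le H/2+32H$.

Let $P$ be the kernel that, from $i$, makes an active move with probability $G_i/(4N_i)$ and a passive move otherwise. Under $P$, the states $0$ and $n+1$ are absorbing. Unlabeled states are given position $0$ and lead to state $0$.

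Let $\bar P$ be the matrix of transition probabilities among $1,\dots,n$ under $P$ and $\pi$. Viewing $\Gamma_j$ as the vector $(\Gamma_j(y_i))_{i=1}^n$, we have

$$N^\top(I-\bar P)\Gamma_j=U_j/4+K_j\ell_j=\Gamma_j(y_1).$$

These $n$ vectors are linearly independent, because their piecewise affine interpolants have distinct kinks. With $e_1$ the first basis vector, it follows that

$$N^\top(I-\bar P)=e_1^\top. \tag{15}$$

**Step 4: the two MDPs.** Both have reward $r(s,a)=Ry_s$ and initial distribution

$$\mu=\frac{(1-\gamma^2)N+\gamma^2e_1}{\zeta},\qquad\zeta=\gamma^2+(1-\gamma^2)\sum_jN_j\le66.$$

In $\mathcal M_0$, the next state follows $P$ with probability $\gamma$ and is $0$ otherwise. In $\mathcal M_1$, it follows $P$ with probability $\gamma$, is redrawn from $\mu$ with probability $(1-\gamma)y_s$, and is $0$ otherwise.

Consider $\mathcal M_0$ under $\pi$. Since $P$ preserves the mean position, the value function is $V^\pi(s)=Ry_s/(1-\gamma^2)$. For $1\le i\le n$,

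$$Q^\pi(i,a)-V^\pi(i)=\frac{\gamma^2R}{1-\gamma^2}\cdot\frac{G_i}{4N_i}\,Y_i(a).$$

At all other states the action has no effect.

By (15), $N^\top(I-\gamma^2\bar P)=\zeta\mu^\top$. The discounted occupancy of the states $1,\dots,n$ is therefore $\mu^\top(I-\gamma^2\bar P)^{-1}=N^\top/\zeta$. Now (5) gives

$$D(f)=\frac{\gamma^2R}{(1-\gamma^2)\zeta}\sum_{i=1}^n\frac{W_i}{32}\ \ge\ \frac{RH}{6\cdot66\cdot32\cdot6}\ \ge\ c_0RH,$$

where we used $\gamma^2/(1+\gamma)\ge1/6$. This proves part 1.

For part 2, take any policy. In $\mathcal M_0$ we have $\mathbb P(s_t\ne0)\le\gamma^{t-1}$, so

$$0\le\bar J=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\mathbb E[y_{s_t}]\le\frac1{1+\gamma}.$$

Hence $\gamma\bar J\le1/2$.

Couple the two MDPs until the first redraw in $\mathcal M_1$, at which point $\mathcal M_0$ moves to $0$ and earns nothing more. The first redraw follows step $t$ with probability $(1-\gamma)\mathbb E[y_{s_t}]$, where the expectation is taken in $\mathcal M_0$. It then adds $\gamma^tJ_1$ to the expected return. Summing over $t$ gives $J_1=J_0+\gamma\bar JJ_1$, which is part 2. ∎
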